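# The Limits of Log-Sum-Exp: A Smooth Convex Loss for the Entire Speed-Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which losses can train a Bayes-optimal early classifier for dependent time series with $K$ classes, a finite horizon, and a cost $c$ per observed frame. We introduce the *prefix-isotonic loss* (PIL), a convex loss with a Lipschitz gradient and $K$ outputs per frame. For every distribution, its population minimizer encodes the class posterior and the Gittins index of waiting. Thresholding this index gives an exactly Bayes-optimal test for every $c$, so the tradeoff can be chosen after training. The excess PIL risk bounds the regret integrated over $c\in(0,1)$ with constant one. Training requires only labeled sequences and involves no backward induction.

We also prove limits for convex losses that are bounded below and see the frames only through the model outputs. No loss built from affine functions by sums, positive multiples, exponentials and log-sum-exp is consistent at any $c\in(0,1/2)$, whatever its output dimension. The same holds for real-analytic losses whose sum over the labels attains its minimum. Consistency at a single $c\in(0,1-1/K)$ requires at least $K$ outputs at the first frame, so the dimension of the PIL is optimal.

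## 1 Introduction

An early classifier must decide both what to predict and when to stop observing. Labels supervise the first decision, but nothing in a training set marks the right time to stop.

Miyagawa and Ebihara [16] approach this problem through the matrix of log-likelihood ratios (LLRs). They estimate it with the *log-sum-exp loss* (LSEL) and pass it to the matrix sequential probability ratio test (MSPRT). Their method has two attractive features. The loss is smooth and convex in the model outputs, and one trained model serves every speed-accuracy tradeoff because only a threshold has to change. Its optimality, however, is asymptotic. It concerns error probabilities tending to zero and needs a law of large numbers for the LLRs [23].

At a finite horizon, dependent data raise an obstacle that better LLR estimates cannot remove. The LLRs measure the evidence collected so far, whereas stopping depends on the evidence still to come. Every test based on the LLR trajectory can be worse than the optimum by a factor approaching $e/(e-1)$ (Proposition 3.2). Existing methods account for future evidence by backward induction [7, 25]. This leaves a basic question:

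*Is there one convex loss whose minimizer is an exactly optimal early classifier, for every distribution and every threshold?*

We show that there is, and that it cannot be a log-sum-exp loss. The construction rests on a change of variables. The optimal tests are governed by the running minima of a Gittins index, and their risk is not convex in that index. These running minima turn out to be the isotonic regressions of the prefixes of a single unconstrained sequence. As a function of that sequence, the integrated risk is convex and smooth.

Our results are as follows.

1. **Convex regression for the Gittins index.** For any bounded rewards, any filtration and a finite horizon, the index is obtained from the unique minimizer of a smooth convex loss on single trajectories. The excess risk equals an integral of stopping regrets (Theorem 3.4).
2. **One loss for all thresholds.** The PIL learns the posterior and the index jointly and is consistent at every $c\in(0,1)$ (Theorem 3.6). Stochastic gradient descent with a Gaussian kernel therefore learns the whole frontier for every distribution (Corollary 3.7).
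3. **Limits of convex losses.** For losses as defined in Section 3.1, log-sum-exp expressions are inconsistent at every $c\in(0,1/2)$ (Theorem 4.1), and $K$ outputs are necessary at every $c\in(0,1-1/K)$ (Theorem 4.2). No such loss allows both the delay cost and the ratio of misclassification costs to be chosen after training (Theorem 4.3).

## 2 Related Work

**Early classification.** The LSEL [16] builds on the binary method of [6]. FIRMBOUND [7] adds backward induction and treats the LLRs as a sufficient statistic for stopping, which they need not be for dependent data. CC-AOS [25] amortizes backward induction over costs and horizons. Regression-based backward induction for general stopping problems includes [14]. Ma and Tzamos [15] obtain the tight competitive ratio $e/(e-1)$ for stopping rules that observe only the current Bayes risk. Proposition 3.2 is the classical ski-rental example [9] written as a classification problem.

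**Consistent losses for sequential decisions.** Liu et al. [12] prove Bayes consistency of a cascade hinge loss for adaptive inference with given costs. In the PIL the cost does not enter training. For dynamic treatment regimes, Laha et al. [10, 11] show that smooth concave surrogates of margin or permutation-equivariant relative-margin form are inconsistent. Theorem 4.1 concerns a different sequential problem and places no restriction on symmetry, output dimension or decoder.

For one-step decisions, Cao et al. [3] construct smooth convex losses that have linear regret bounds and also estimate class probabilities. The classification term of the PIL uses the same principle. Our dimension bounds adapt the subspace argument of Ramaswamy and Agarwal [17].

**Gittins indices.** The index is due to Gittins [8]. Its running minimum is Weber's prevailing charge [24] and is the central object of the representation theorem of Bank and El Karoui [1]. Temporal-difference learning of indices goes back to [5]. Describing a strategy by probability masses, so that its risk is linear, is the idea of the sequence form [21]. To our knowledge, the unconstrained smooth convex loss for the index given here is new.

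## 3 Index Regression for Speed-Accuracy Optimization

### 3.1 Tests, Losses and Consistency

Let $X^{(1,T)}=(x^{(1)},\dots,x^{(T)})$ be a sequence of feature vectors with label $y\in[K]$, where $T,K\ge2$. Their joint law $P$ is arbitrary. Write $\mathcal F_t=\sigma(X^{(1,t)})$, and let

$$\pi_{t,k}=P(y=k\mid\mathcal F_t),\qquad r_t=1-\max_k\pi_{t,k}.$$

Given the prior, the posterior $\pi_t$ and the LLR matrix determine each other.

A *test* $\delta=(d,\tau)$ stops at a time $\tau\in[T]$ and returns a label $d$. It uses only the frames observed so far and may randomize. At delay cost $c>0$, its risk and the Bayes risk are

$$R_c(\delta)=P(d\ne y)+c\,\mathbb E[\tau-1],\qquad R_c^*=\inf_\delta R_c(\delta).$$

The values $R^*_c$ specify the supporting lines of the convex set of achievable (delay, error) pairs, and hence the speed-accuracy frontier. Stopping immediately is optimal for $c\ge1$, so we consider $c\in(0,1)$.

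A *model* is a sequence $v=(v_1,\dots,v_T)$ of square-integrable outputs, with $v_t\in\mathbb R^{D_t}$ a function of $X^{(1,t)}$. A *loss* is a real-valued function $\ell(v_1,\dots,v_T,y)$ that is convex in the outputs and bounded below. It may couple different frames. Put

$$L(v)=\mathbb E\,\ell(v,y),\qquad \varepsilon(v)=L(v)-\inf_{v'}L(v'),$$

where the infimum is over all models.

A *decoder* maps $(v_1,\dots,v_t)$, possibly at random, to a label or to "wait", and must return a label at time $T$. It may depend on $c$ but not on $P$.

**Definition 3.1 (Consistency).** A loss is *consistent at $c$* if there is a decoder such that, for every $P$ and every sequence of models with $\varepsilon(v^j)\to0$, the risks of the decoded tests converge to $R_c^*$.

### 3.2 The LLR Matrix Is Not Enough

**Proposition 3.2.** *Let $K=2$, $\eta\in(0,1/2)$ and $c=(1/2-\eta)/T$. There is a distribution under which every test that sees the frames only through $\pi_1,\pi_2,\dots$ has risk at least $1/2$, whereas*

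$$R_c^*\le\eta+(1/2-\eta)\big(1-(1-1/T)^T\big).$$

The ratio of these bounds tends to $e/(e-1)$ as $T\to\infty$ and $\eta\to0$. The proposition covers the MSPRT with exact LLRs and any time-dependent thresholds, including thresholds chosen with knowledge of $P$. The proof is in Appendix A.

### 3.3 The Gittins Index from Isotonic Regression

We first treat stopping by itself. For $t<T$, continuing from $t$ to $t+1$ earns a bounded random reward $\Delta_t$, which need not be observed at time $t$. It also costs $cw_t$, where $w_t>0$ is a fixed weight. For a stopping time $\tau\in\{s,\dots,T\}$, let

$$J_s(\tau;c)=\mathbb E\sum_{t=s}^{\tau-1}(\Delta_t-cw_t),\qquad J_s^*(c)=\sup_\tau J_s(\tau;c).$$

The *Gittins index* is

$$g_t^*=\operatorname*{ess\,sup}_{t<\tau\le T}\frac{\mathbb E[\sum_{u=t}^{\tau-1}\Delta_u\mid\mathcal F_t]}{\mathbb E[\sum_{u=t}^{\tau-1}w_u\mid\mathcal F_t]}.$$

It is optimal to stop as soon as $g^*_t\le c$.

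Let $\mathrm{Iso}(f_{1:t})$ be the Euclidean projection of $(f_1,\dots,f_t)$ onto the cone of nondecreasing sequences. The following lemma is the change of variables announced above.

**Lemma 3.3.** *For $g\in\mathbb R^{T-1}$, define*

$$m_{s,t}=\min_{s\le u\le t}g_u,\qquad S_t=\sum_{s\le t}m_{s,t},\qquad f_t=S_t-S_{t-1},\qquad S_0=0.$$

*The map $g\mapsto f$ is a bijection of $\mathbb R^{T-1}$, under which $g_{1:t}$ and $f_{1:t}$ determine each other. Moreover,*

$$\mathrm{Iso}(f_{1:t})=(m_{1,t},\dots,m_{t,t})\quad\text{for every }t.$$

*In particular, $g_t$ is the last entry of $\mathrm{Iso}(f_{1:t})$.*

We let the model output $f$, read off $g$ by the lemma, and train with

$$\ell_{\rm idx}(f)=\sum_{t<T}\Big(\frac{w_t}{2}\|\mathrm{Iso}(f_{1:t})\|^2-\Delta_t\sum_{s\le t}f_s\Big).\tag{1}$$

If $\Pi$ is the projection onto a closed convex cone, then $\frac12\|\Pi x\|^2$ is the halved squared distance to the polar cone. It is therefore convex, with the 1-Lipschitz gradient $\Pi x$. Hence (1) is convex and smooth on all of $\mathbb R^{T-1}$.

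For a start time $s$, let $\tau_s(c)$ be the first $t\in\{s,\dots,T-1\}$ with $g_t\le c$, or $T$ if there is none. Its regret is

$$\mathrm{reg}_s(c)=J^*_s(c)-J_s(\tau_s(c);c)\ge0.$$

**Theorem 3.4 (Index regression).** *Let $f^*$ correspond to $g^*$ under Lemma 3.3. For every adapted square-integrable $f$,*

$$\mathbb E\,\ell_{\rm idx}(f)-\mathbb E\,\ell_{\rm idx}(f^*)=\sum_{s<T}\int_{\mathbb R}\mathrm{reg}_s(c)\,dc\ \ge\ \frac12\sum_{s<T}w_s\,\mathbb E(g_s-g_s^*)^2.\tag{2}$$

*Also, for every $c$,*

$$\mathrm{reg}_1(c)\le\sum_{t<T}W_t\,\mathbb E|g_t-g_t^*|,\qquad W_t=\sum_{u=t}^{T-1}w_u.\tag{3}$$

The proofs are in Appendix B. By Lemma 3.3, the first-order condition of (1) in $f_s$ reads

$$\mathbb E\Big[\sum_{t=s}^{T-1}w_t\min_{s\le u\le t}g_u\ \Big|\ \mathcal F_s\Big]=\mathbb E\Big[\sum_{t=s}^{T-1}\Delta_t\ \Big|\ \mathcal F_s\Big].$$

This is the Bank–El Karoui representation [1]. The change of variables thus makes their equation the first-order condition of a convex regression.

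The theorem is not specific to classification. Discounted rewards and $w_t=\beta^t$ give the usual bandit index over a finite horizon. For an already trained classifier $\hat y_t$, the choice $\Delta_t=\mathbf 1\{\hat y_t\ne y\}-\mathbf 1\{\hat y_{t+1}\ne y\}$ with $w_t=1$ gives its optimal stopping rules.

### 3.4 The Prefix-Isotonic Loss

We now learn the classifier and the index together. From here on, $w_t=1$ and $\Delta_t=r_t-r_{t+1}$. These rewards are unknown to the learner and will not appear in the loss. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors.

**Definition 3.5 (PIL and index test).** Let $v_1,\dots,v_T\in\mathbb R^K$. All entries are free outputs except $v_{T,K}$, which is set so that the $KT$ entries sum to $T$. With $N_t=\sum_kv_{t,k}$ and $f_t=1-N_t$, define

$$\ell_{\rm PIL}(v,y)=\sum_{t=1}^T\Big(\sum_{k\ne y}v_{t,k}+\frac12\|v_t^-\|^2\Big)+\frac12\sum_{t=1}^{T-1}\|\mathrm{Iso}(f_{1:t})\|^2.\tag{4}$$

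The estimated index $g_t$ is the last entry of $\mathrm{Iso}(f_{1:t})$, and the estimated posterior is

$$\hat\pi_t=\frac{1+\|v_t^-\|_1}{K}\mathbf 1-v_t^-.$$

The *index test* $\delta_c$ stops at the first $t<T$ with $g_t\le c$, or at $T$. On stopping at $t$, it returns label $k$ with probability $v_{t,k}^+/\|v_t^+\|_1$.

To interpret (4), imagine starting a new test at every frame, with one unit of mass spread uniformly over the costs $c\in(0,1)$. Then $N_t$ is the mass that stops at time $t$, and $v_t$ divides it among the labels. The linear term counts errors, and the isotonic term is the delay cost. The negative parts of $v_t$ record how far each class lies behind the most probable one.

The pool-adjacent-violators algorithm processes all prefixes in one pass [2, 22]. Both the loss and the test therefore take $O(KT)$ operations per sequence.

**Theorem 3.6 (Consistency of the PIL).** *The PIL is convex, bounded below and piecewise quadratic, and its gradient is $2KT$-Lipschitz. For every $P$, its risk has a minimizer. For every model with excess risk $\varepsilon$, the index tests are well defined and satisfy*

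$$\int_0^1\big(R_c(\delta_c)-R_c^*\big)\,dc\le\varepsilon,\tag{5}$$

$$\sum_{t\le T}\mathbb E\|\hat\pi_t-\pi_t\|^2+\sum_{t<T}\mathbb E(g_t-g_t^*)^2\le2\varepsilon,\tag{6}$$

$$\sup_{0<c<1}\big(R_c(\delta_c)-R_c^*\big)\le\sqrt{T^3\varepsilon}.\tag{7}$$

*In particular, the PIL is consistent at every $c\in(0,1)$.*

The proof is in Appendix C. By (6), a minimizer recovers the posterior, and hence the LLR matrix that the LSEL estimates. By (7), it also gives an exactly optimal test at every threshold.

The factor $T^3$ can be avoided by randomizing the threshold. Suppose that $\gamma>0$ and $(1+\gamma)c\le1$, and draw $c'$ uniformly from $(c,(1+\gamma)c)$. Since $R_c\le R_{c'}$ and $R^*_{c'}\le(1+\gamma)R^*_c$, inequality (5) gives

$$\mathbb E_{c'}R_c(\delta_{c'})\le(1+\gamma)R_c^*+\frac{\varepsilon}{\gamma c}.$$

Convexity also yields a training guarantee. Let $\phi_t(X^{(1,t)})$ be features in a Hilbert space with $\sum_t\|\phi_t\|^2\le1$. Consider the models whose free outputs are $v_{t,k}=\langle\theta_k,\phi_t\rangle$ with $\sum_k\|\theta_k\|^2\le B^2$. Let $\varepsilon_B$ be the infimum of their excess risks.

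**Corollary 3.7.** *One pass of projected, averaged stochastic gradient descent over $M$ independent labeled sequences returns a model with*

$$\mathbb E\,\varepsilon\le\varepsilon_B+\frac{2KT^{3/2}B(1+B)}{\sqrt M}.$$

*With a separate Gaussian kernel for each prefix length and $B=M^{1/5}$, we have $\mathbb E\sup_{0<c<1}(R_c(\delta_c)-R_c^*)\to0$ for every $P$.*

## 4 Limits of Convex Losses

The results of this section hold for arbitrary decoders. Their counterexamples involve finitely many sequences and strictly positive posteriors, so they satisfy the common-support assumption of [16].

### 4.1 Log-Sum-Exp Losses Are Inconsistent

Call a function a *log-sum-exp expression* if it is obtained from affine functions by finitely many applications of

$$(a,b)\mapsto a+b,\qquad a\mapsto\lambda a\ \ (\lambda>0),\qquad a\mapsto e^a,\qquad(a,b)\mapsto\log(e^a+e^b).$$

Such functions are convex and real-analytic. As functions of the logits, the LSEL, the logistic loss and the multiplet loss of [16] all belong to this class. So do their compositions with the M-TANDEM formula, which is linear in the logits. The class also contains losses that couple all frames and use any number of auxiliary outputs.

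**Theorem 4.1.** *Let $\ell$ be a loss with any finite output dimensions, and put $F=\sum_y\ell(\cdot,y)$. Suppose that one of the following holds.*

- *(a) Every $\ell(\cdot,y)$ is a log-sum-exp expression.*
- *(b) Every $\ell(\cdot,y)$ is real-analytic, and $F$ attains its minimum.*
- *(c) Every $\ell(\cdot,y)$ is $C^2$, and $F$ attains its minimum and has a positive definite Hessian everywhere.*

*Then $\ell$ is not consistent at any $c\in(0,1/2)$.*

The value of waiting involves $\max_k\pi_{2,k}$, which has a kink where two classes tie. A consistent loss must reproduce this kink in its gradient with respect to the first output, after the later outputs have been optimized. Under the hypotheses above it cannot, even when an analytic loss has a degenerate Hessian. The PIL avoids the obstruction because it is not twice differentiable. The proof is in Appendix D.

The theorem concerns exact consistency. The size of the gap depends on the loss, and approximation by a sequence of log-sum-exp losses is not excluded.

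### 4.2 The Number of Outputs

**Theorem 4.2.** *If a loss is consistent at some $c\in(0,1-1/K)$, then $D_1\ge K$.*

The LLR matrix has $K-1$ degrees of freedom. Thus one additional output per frame is necessary for a single threshold, and by Theorem 3.6 it is sufficient for all thresholds together.

### 4.3 Changing Costs after Training

Let $K=2$, and replace the error probability in $R_c$ by $P(d\ne y,\,y=1)+\gamma P(d\ne y,\,y=2)$. Allow the decoder to depend on both $\gamma$ and $c$.

**Theorem 4.3.** *No loss with finite $D_1$ is consistent for all $(\gamma,c)\in[1,2]\times(0,1/2)$.*

The freedom to change the delay cost after training therefore does not extend to a second cost parameter. Theorems 4.2 and 4.3 are proved in Appendix E.

## 5 Conclusion

A single smooth convex loss learns the exact speed-accuracy frontier of a dependent time series. It uses one output per frame beyond the LLR matrix, and this output is necessary. Log-sum-exp losses can estimate the LLR matrix, but none of them is consistent for the stopping problem at any $c\in(0,1/2)$.

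The results assume a finite horizon and a delay cost linear in time. Our sample bound grows polynomially with $T$, and we do not claim that it is optimal. Convexity is in the model outputs, so training a deep network with the PIL remains a nonconvex problem. We have not evaluated the loss experimentally.

# Appendix

## A Proof of Proposition 3.2

Let $y$ be uniform. Independently, let $n$ be geometric on $\{1,2,\dots\}$ with success probability $1/T$. The first frame shows $\min(n,T)$. If $n<T$, frame $n+1$ shows $y$, flipped with probability $\eta$. All other frames are blank.

The posterior is uniform until frame $n+1$, and $r_t=\eta$ from that frame on. In the filtration generated by the posteriors, the process

$$r_t+c\min(t-1,n)$$

is a martingale starting at $1/2$. Indeed, its expected increment before the label is shown is $c-(1/2-\eta)/T=0$, and it is constant afterwards. By optional stopping, every test in this filtration has risk at least $1/2$.

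A test that reads the first frame can wait for frame $n+1$ when $n<T$ and stop immediately otherwise. Since $\eta+cT=1/2$, its risk is

$$\eta+c\,\mathbb E\min(n,T)=\eta+(1/2-\eta)\big(1-(1-1/T)^T\big).\qquad\blacksquare$$

## B Proofs for Index Regression

### B.1 Proof of Lemma 3.3

For fixed $g_{1:t-1}$, the function

$$g_t\mapsto S_t=g_t+\sum_{s<t}\min(m_{s,t-1},g_t)$$

is continuous, strictly increasing and onto $\mathbb R$. The first assertion follows by induction on $t$.

Fix $t$. The vector $m=(m_{s,t})_{s\le t}$ is nondecreasing. For $u\le t$, put

$$E_u=\sum_{s\le u}(f_s-m_{s,t})=\sum_{s\le u}(m_{s,u}-m_{s,t}).$$

Then $E_u\ge0$ and $E_t=0$. If $m_{u,t}<m_{u+1,t}$, then $g_u$ is smaller than each of $g_{u+1},\dots,g_t$. In that case $m_{s,t}=m_{s,u}$ for all $s\le u$, so $E_u=0$.

For a nondecreasing $x$, summation by parts gives

$$\langle f_{1:t}-m,x\rangle=-\sum_{u<t}E_u(x_{u+1}-x_u)\le0,$$

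with equality when $x=m$. These conditions characterize $m$ as the projection of $f_{1:t}$ onto the cone. $\blacksquare$

### B.2 Proof of Theorem 3.4

Define the advantage of continuing by $a_T(c)=0$ and

$$a_t(c)=\mathbb E[\Delta_t-cw_t+a_{t+1}(c)^+\mid\mathcal F_t].$$

Backward induction shows that, for $c<c'$ and $t<T$,

$$w_t(c'-c)\le a_t(c)-a_t(c')\le W_t(c'-c).\tag{8}$$

We fix versions for rational $c$ and extend them by continuity. The dynamic programming equation for finite-horizon stopping [4] gives

$$a_t(c)=\operatorname*{ess\,sup}_{\tau>t}\mathbb E\Big[\sum_{u=t}^{\tau-1}(\Delta_u-cw_u)\ \Big|\ \mathcal F_t\Big].$$

Hence $g_t^*$ is the unique zero of $a_t$. It is bounded, and so is $f^*$.

Use $a_t^+=a_t+a_t^-$ and telescope up to a stopping time $\tau\ge s$. This gives

$$\mathbb E\,a_s(c)^+-J_s(\tau;c)=\mathbb E\Big[\sum_{t=s}^{\tau-1}a_t(c)^-+a_\tau(c)^+\Big].\tag{9}$$

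The right side is nonnegative and vanishes for the rule that thresholds $g^*$ at $c$. That rule is therefore optimal, and $J_s^*(c)=\mathbb E\,a_s(c)^+$.

By Lemma 3.3,

$$\ell_{\rm idx}(f)=\sum_{s\le t<T}\Big(\frac{w_t}{2}m_{s,t}^2-\Delta_tm_{s,t}\Big).$$

Let $m^*_{s,t}$ denote the running minima of $g^*$. The $(s,t)$ term of $\ell_{\rm idx}(f)-\ell_{\rm idx}(f^*)$ equals

$$\int_{\mathbb R}(\Delta_t-cw_t)\big(\mathbf 1\{c<m^*_{s,t}\}-\mathbf 1\{c<m_{s,t}\}\big)\,dc.$$

We have $c<m_{s,t}$ exactly when $t<\tau_s(c)$, and likewise for $m^*$ and the optimal rule. Sum over $t\ge s$ and take expectations. Fubini's theorem applies because $|m_{s,t}|\le\|f\|$ is square-integrable. The result is $\int\mathrm{reg}_s(c)\,dc$, which proves the equality in (2).

Now take $\tau=\tau_s(c)$ in (9). Time $t$ contributes only if $c$ lies between $g_t$ and $g_t^*$, and its contribution is then at most $|a_t(c)|$. At $t=s$, the contribution equals $|a_s(c)|$ whenever $c$ lies strictly between these two values.

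By (8), $|a_s(c)|\ge w_s|c-g_s^*|$. Integrating over $c$ gives

$$\int\mathrm{reg}_s(c)\,dc\ge\frac{w_s}{2}\mathbb E(g_s-g_s^*)^2.$$

Again by (8), the contribution of any time $t$ is at most $W_t|g_t-g_t^*|$. Summing over $t$ proves (3). $\blacksquare$

## C Proofs for the PIL

### C.1 Proof of Theorem 3.6

**Regularity.** Convexity follows as for (1). The loss is piecewise quadratic because the cones are polyhedral, and it is at least $-KT/2$.

The affine map from the free outputs to $v$ has a linear part of squared norm $KT$. The corresponding map to each $f_{1:t}$ with $t<T$ has squared norm $K$. The gradient is therefore Lipschitz with constant at most $KT+K(T-1)$.

**The excess risk.** Let $A_{t,k}=\max_l\pi_{t,l}-\pi_{t,k}\ge0$. Conditioning on $\mathcal F_t$ gives

$$\mathbb E\Big[\sum_{k\ne y}v_{t,k}+\frac12\|v_t^-\|^2\Big]=\mathbb E\Big[r_tN_t+\langle A_t,v_t^+\rangle+\frac12\|v_t^--A_t\|^2-\frac12\|A_t\|^2\Big].$$

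Since $N_t=1-f_t$ for $t<T$ and $N_T=1+\sum_{s<T}f_s$,

$$\sum_{t\le T}r_tN_t=\sum_{t\le T}r_t-\sum_{t<T}\Delta_t\sum_{s\le t}f_s.$$

Thus, up to an additive constant,

$$L(v)=\mathbb E\,\ell_{\rm idx}(f)+\sum_{t\le T}\mathbb E\Big[\langle A_t,v_t^+\rangle+\frac12\|v_t^--A_t\|^2\Big].\tag{10}$$

Lemma 3.3 also gives

$$N_t=1-g_t+\sum_{s<t}(m_{s,t-1}-m_{s,t})\quad(t<T),\qquad N_T=1+\sum_{s<T}m_{s,T-1}.\tag{11}$$

Every difference in the first sum is nonnegative.

We next minimize all terms of (10) simultaneously. The process $r_t$ is a supermartingale with values in $[0,1]$, so $g_t^*\in[0,1]$. By (11), the totals $N_t^*$ corresponding to $f^*$ are nonnegative. Let $k_t$ be the smallest most probable class, and set

$$v^*_{t,k}=-A_{t,k}\quad(k\ne k_t),\qquad v^*_{t,k_t}=N_t^*+\|A_t\|_1.$$

This model has totals $N_t^*$, and it satisfies $(v_t^*)^-=A_t$ and $\langle A_t,(v_t^*)^+\rangle=0$. It therefore minimizes (10). Theorem 3.4 now yields the exact identity

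$$\varepsilon=\sum_{s<T}\int_{\mathbb R}\mathrm{reg}_s(c)\,dc+\sum_{t\le T}\mathbb E\langle A_t,v_t^+\rangle+\frac12\sum_{t\le T}\mathbb E\|v_t^--A_t\|^2.\tag{12}$$

**Proof of (5).** Let $C_t=\{c\in(0,1):\tau_1(c)=t\}$, and write $|C_t|$ for its length. We claim that whenever $C_t$ is nonempty,

$$0<N_t\le\|v_t^+\|_1\quad\text{and}\quad|C_t|\le N_t.\tag{13}$$

Suppose first that $t<T$. Then $g_t<1$, so all terms of $N_t$ in (11) are nonnegative and $1-g_t$ is positive. The set $C_t$ lies in $[g_1,1)$ if $t=1$, and in $[m_{1,t},m_{1,t-1})$ otherwise. In either case the length of this interval is one of those terms.

If $t=T$, then $m_{1,T-1}>0$. All $m_{s,T-1}$ are then positive, so $N_T\ge1$. This proves (13) and shows that $\delta_c$ is well defined.

A test that stops at $\tau$ and returns a most probable class has risk $\mathbb E r_1-J_1(\tau;c)$. Consequently,

$$R_c(\delta_c)-R_c^*=\mathrm{reg}_1(c)+\mathbb E\,A_{\tau_1(c),d}.\tag{14}$$

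By (13),

$$\int_0^1\mathbb E\,A_{\tau_1(c),d}\,dc=\sum_t\mathbb E\Big[|C_t|\frac{\langle A_t,v_t^+\rangle}{\|v_t^+\|_1}\Big]\le\sum_t\mathbb E\langle A_t,v_t^+\rangle,$$

where terms with empty $C_t$ are zero. Comparing (14) with (12) proves (5).

**Proof of (6).** Put

$$\alpha^2=\sum_{t<T}\mathbb E(g_t-g_t^*)^2,\qquad\beta^2=\sum_{t\le T}\mathbb E\|v_t^--A_t\|^2.$$

By (2) and (12), $\alpha^2+\beta^2\le2\varepsilon$. Since $\pi_t=\frac{1+\|A_t\|_1}{K}\mathbf 1-A_t$, the vector $\pi_t-\hat\pi_t$ is the orthogonal projection of $v_t^--A_t$ onto $\mathbf 1^\perp$. This proves (6).

**Proof of (7).** At the stopping time $\tau$, the returned label has $v_{\tau,d}>0$. Hence

$$A_{\tau,d}=|v^-_{\tau,d}-A_{\tau,d}|\le\Big(\sum_t\|v_t^--A_t\|^2\Big)^{1/2},$$

and $\mathbb E A_{\tau,d}\le\beta$. By (3), (14) and the Cauchy–Schwarz inequality,

$$R_c(\delta_c)-R_c^*\le\Big(\sum_{j=1}^{T-1}j^2\Big)^{1/2}\alpha+\beta\le\Big(1+\sum_{j=1}^{T-1}j^2\Big)^{1/2}\sqrt{2\varepsilon}.$$

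For $T\ge2$ we have $1+\sum_{j<T}j^2\le T^3/3$, which proves (7). $\blacksquare$

### C.2 Proof of Corollary 3.7

When all free outputs vanish, the gradient of the PIL has norm at most $\sqrt{KT}+\sqrt{KT^3/3}$. The linear map from $\theta$ to the free outputs has norm at most one. On the ball of radius $B$, the stochastic gradients therefore have norm at most $G=2KT^{3/2}(1+B)$.

For a convex objective on this ball, projected stochastic gradient descent from zero with step $B/(G\sqrt M)$ gives an averaged iterate with expected suboptimality at most $BG/\sqrt M$ [19, Chapter 14]. This is the first assertion.

For the second, place the Gaussian feature maps of the $T$ prefixes in orthogonal blocks and scale them by $T^{-1/2}$. The Gaussian kernel space is dense in $L^2$ of every probability measure on Euclidean space [20, Section 4.6]. The risk $L$ is continuous in $L^2$ because the loss has a Lipschitz gradient. Thus $\varepsilon_B\to0$ as $B\to\infty$. Taking $B=M^{1/5}$ gives $\mathbb E\varepsilon\to0$, and (7) completes the proof. $\blacksquare$

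## D Proof of Theorem 4.1

### D.1 Two-Step Distributions

All remaining proofs use distributions of the following form. Every frame except the second is constant. The second frame takes one of finitely many values $i$, with probabilities proportional to $\mu_i>0$. The posterior after observing $i$ is a strictly positive vector $p_i$.

Write the loss as $\ell(u,z,y)$, where $u$ is the first output and $z$ collects all later outputs. Add a constant so that $\ell\ge0$. A model is a tuple $(u,z_1,\dots,z_n)$, and its risk is proportional to

$$\sum_i\mu_i\sum_yp_{i,y}\,\ell(u,z_i,y).$$

The first action is a label $k\in[K]$ or "wait", which we denote by $0$. It is optimal exactly when it maximizes $\sum_i\mu_i\rho_a(p_i)$ over $a$, where

$$\rho_k(p)=p_k,\qquad\rho_0(p)=\max_kp_k-c.$$

**Observation.** *Suppose that two such distributions have disjoint sets of optimal first actions. Suppose also that they admit risk-minimizing sequences of models with the same first outputs $u^j$. Then the loss is not consistent at $c$.*

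Indeed, the decoder's first action has the same law under both distributions, and every action is suboptimal for at least one of them. There are finitely many actions, so the sum of the two regrets is bounded below by a positive constant.

We use two standard facts about finite convex functions [18, Sections 8 and 27]. A function that is bounded above on a ray is nonincreasing in that direction from every point. A function is coercive exactly when it has no such direction, and exactly when its set of minimizers is nonempty and bounded.

### D.2 Cases (b) and (c)

**Step 1: reduction to a coercive loss.** In case (c), $F$ is strictly convex and has a minimizer, so it is coercive.

In case (b), let $\mathcal L$ be the subspace of directions along which every $\ell(\cdot,y)$ is invariant. If $F$ has two minimizers, it is constant on the segment between them. By analyticity it is constant on the whole line. Each $\ell(\cdot,y)$ is then bounded on that line, so its direction belongs to $\mathcal L$. The minimizers of $F$ thus form a translate of $\mathcal L$, and $F$ is coercive on every complement of $\mathcal L$.

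Let $U$ be the orthogonal complement of the projection of $\mathcal L$ onto the $u$-coordinates. Let $Z$ be the orthogonal complement of $\{z:(0,z)\in\mathcal L\}$. Then $U\times Z$ is a complement of $\mathcal L$.

Every model can be moved into $U\times Z$ without changing its risk. First subtract a common element of $\mathcal L$ to put $u$ in $U$, and then adjust each $z_i$ separately. We may therefore restrict the loss to $U\times Z$ and assume that $F$ is coercive.

**Step 2: a distribution on the stopping boundary.** Choose $\eta>0$ with $c'=c/(1-\eta)<1/2$. For $\theta\in[0,1]$, put

$$p(\theta)=(1-\eta)\big((1-\theta)e_1+\theta e_2\big)+\frac{\eta}{K}\mathbf 1,\qquad\ell_\theta=\sum_yp_y(\theta)\,\ell(\cdot,y).$$

Each $\ell_\theta\ge(\eta/K)F$ is coercive. It is also strictly convex. In case (c) this follows from its Hessian. In case (b), an analytic function that is affine on a segment is affine on a line, which contradicts coercivity.

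Define

$$\kappa(\theta)=\rho_0(p(\theta))-\rho_1(p(\theta))=(1-\eta)(2\theta-1)^+-c.$$

If a law of $\theta$ has mean below $1/2$, label 1 is the unique best immediate prediction. Waiting is then better than stopping exactly when the mean of $\kappa$ is positive.

For small $\zeta>0$, let $\mu$ consist of $\zeta$ times Lebesgue measure on $[0,1]$, mass $c'-\zeta/4$ at $1$, and the remaining mass at $0$. This measure has full support. Its mean is $c'+\zeta/4<1/2$, and $\int\kappa\,d\mu=0$.

The convex coercive function $u\mapsto\int\min_z\ell_\theta(u,z)\,\mu(d\theta)$ has a minimizer, which we fix and call $u$. Let $z(\theta)$ be the unique minimizer of $\ell_\theta(u,\cdot)$, and set

$$\psi(\theta)=\nabla_u\ell_\theta(u,z(\theta)).$$

Uniqueness and uniform coercivity make $z(\theta)$ continuous, so $\psi$ is continuous as well. The point $u$ also minimizes $u'\mapsto\int\ell_\theta(u',z(\theta))\,d\mu$, because this function dominates the previous one and agrees with it at $u$. Hence $\int\psi\,d\mu=0$.

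**Step 3: $\kappa$ is not a linear combination of the components of $\psi$.** In case (c), the implicit function theorem shows that $z(\theta)$ and $\psi(\theta)$ are $C^1$. The function $\kappa$ is not differentiable at $1/2$, which proves the claim.

In case (b), we use the curve selection lemma [13]. It states that if $x$ lies in the closure of a semianalytic set $\mathcal A$, there is an analytic curve on a neighborhood of $0$ that equals $x$ at $s=0$ and lies in $\mathcal A$ for small $s>0$. Apply it to

$$\mathcal A=\{(\theta,z):1/2<\theta<1,\ \nabla_z\ell_\theta(u,z)=0\},\qquad x=(1/2,z(1/2)).$$

After an analytic reparametrization, the curve has the form $(1/2+s^q,\xi(s))$ for an integer $q\ge1$. The equation $\nabla_z\ell_\theta=0$ holds along the curve for small $s>0$. By analyticity it holds for all small $s$. Uniqueness of the minimizer gives

$$\xi(s)=z(1/2+s^q)\quad\text{for all small }s.$$

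If $q$ is even, $\xi$ is an even function and hence an analytic function of $s^2$. We can then use $s^2$ as the parameter and halve $q$. Repeating this argument, we may assume that $q$ is odd.

Now $s\mapsto\psi(1/2+s^q)$ is analytic near zero. In contrast,

$$\kappa(1/2+s^q)=2(1-\eta)(s^q)^+-c$$

is constant for $s<0$ and nonconstant for $s>0$, so it is not analytic. This proves the claim.

**Step 4: two distributions with the same first output.** Let $h$ be the residual of $\kappa$ after projection, in $L^2(\mu)$, onto the span of the components of $\psi$. It is continuous. By Step 3 and the full support of $\mu$,

$$\int h\psi\,d\mu=0,\qquad\int h\kappa\,d\mu=\int h^2\,d\mu>0.$$

For small $\lambda>0$, normalize $(1\pm\lambda h)\mu$ to obtain probability measures $\mu_\pm$. Both have mean below $1/2$ and satisfy $\int\psi\,d\mu_\pm=0$. Their integrals of $\kappa$ have opposite signs.

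By Carathéodory's theorem, we can replace each by a finitely supported measure with the same integrals of $(\psi,\kappa,\theta)$. For each resulting two-step distribution, the model with outputs $u$ and $z(\theta_i)$ is a stationary point of the convex risk, and hence a minimizer.

Waiting is the unique optimal first action for one distribution, and predicting label 1 is the unique optimal first action for the other. The observation in D.1 proves (b) and (c).

### D.3 Case (a)

Let $a$ be a log-sum-exp expression and let $\omega$ be a direction. We claim that one of the following alternatives holds:

1. $a(x+s\omega)/s\to+\infty$ as $s\to\infty$, for every $x$.
2. There are $\sigma\in\mathbb R$ and a log-sum-exp expression $a^\omega$ such that $a(x+s\omega)-\sigma s\to a^\omega(x)$ for every $x$.

We argue by induction on the expression. Affine functions satisfy the second alternative, and the first alternative is preserved by all four operations. It remains to combine expressions that satisfy the second.

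Sums and positive multiples are immediate. The exponential $e^a$ tends to $0$ if $\sigma<0$, tends to $e^{a^\omega}$ if $\sigma=0$, and satisfies the first alternative if $\sigma>0$. In $\log(e^a+e^b)$, the term with the larger slope dominates. If the slopes are equal, the limit is $\log(e^{a^\omega}+e^{b^\omega})$. This proves the claim.

Let $\mathcal L$ be the invariance subspace defined in Step 1. Suppose that $F$ is nonincreasing along a direction $\omega\notin\mathcal L$. Each $\ell(\cdot,y)\ge0$ is bounded along that direction, so it is nonincreasing and has slope $\sigma=0$. Its limit $\ell^\omega(\cdot,y)$ is a log-sum-exp expression with $0\le\ell^\omega\le\ell$. This limit is invariant along $\mathcal L+\mathbb R\omega$.

Replace $\ell$ by $\ell^\omega$ and repeat. The invariance subspace grows at every step, so the process ends with a loss $\bar\ell\le\ell$ for which no such direction exists. The sum of $\bar\ell$ over the labels is coercive on the orthogonal complement of its invariance subspace, and therefore attains its minimum.

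Thus $\bar\ell$ satisfies (b). Section D.2 supplies two distributions with disjoint optimal first actions, together with minimizers of the $\bar\ell$-risk that share their first output.

These two models use only finitely many points $x=(u,z_i)$. Taking the iterated limits above on this finite set, we obtain shifts $b^j$ such that

$$\ell(x+b^j,y)\to\bar\ell(x,y)\quad\text{for all these }x\text{ and all }y.$$

Shift both models by $b^j$. Their $\ell$-risks converge to the respective minimum $\bar\ell$-risks. Since $\bar\ell\le\ell$, the shifted models form minimizing sequences for $\ell$. They still share their first outputs, so the observation in D.1 proves (a). $\blacksquare$

## E Proofs of the Dimension Bounds

We continue to use two-step distributions. The following lemma adapts the argument of [17] and does not require minimizers to exist.

**Lemma E.1.** *Fix $n>D_1$ posteriors $p_i$ and positive weights $\mu\in\mathbb R^n$. There are a subspace $H\subset\mathbb R^n$ of dimension $n-D_1$ and a sequence $u^j$ with the following property. For every $h\in H$ with $\mu+h>0$, the $u^j$ are the first outputs of a risk-minimizing sequence for the weights $\mu+h$.*

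*Proof.* The functions

$$\Phi_i(u)=\inf_z\sum_yp_{i,y}\,\ell(u,z,y)$$

are finite, convex and nonnegative. Let $u^j$ minimize $\sum_i\mu_i\Phi_i(u)+\|u\|^2/(2j)$. There are subgradients $\psi_i^j\in\partial\Phi_i(u^j)$ satisfying

$$\sum_i\mu_i\psi_i^j+u^j/j=0.$$

Choose a subspace $H_j$ of dimension $n-D_1$ on which $\sum_ih_i\psi_i^j=0$. For $h\in H_j$ with $\mu+h>0$, the point $u^j$ also minimizes the regularized objective with weights $\mu+h$.

The values $\Phi_i(u^j)$ are bounded, since $\sum_i\mu_i\Phi_i(u^j)\le\sum_i\mu_i\Phi_i(0)$. Pass to a subsequence along which they converge to limits $\varphi_i$ and the $H_j$ converge to a subspace $H$.

Given $h\in H$ with $\mu+h>0$, take $h^j\in H_j$ with $h^j\to h$. For every $u$ and all large $j$,

$$\sum_i(\mu_i+h_i^j)\Phi_i(u^j)\le\sum_i(\mu_i+h_i^j)\Phi_i(u)+\frac{\|u\|^2}{2j}.$$

In the limit, $\sum_i(\mu_i+h_i)\varphi_i\le\sum_i(\mu_i+h_i)\Phi_i(u)$ for every $u$. Complete $u^j$ with later outputs that attain each $\Phi_i(u^j)$ to within $1/j$. The resulting sequence is risk-minimizing. $\blacksquare$

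### E.1 Proof of Theorem 4.2

Choose $\beta,\eta\in(0,1)$ with $\beta(1-\eta)(1-1/K)=c$. Give weight $\beta/K$ to each of the posteriors

$$p_k=(1-\eta)e_k+\frac{\eta}{K}\mathbf 1,\qquad k\in[K],$$

and weight $1-\beta$ to the uniform posterior. Under these weights $\mu$, all $K+1$ first actions tie.

The $K$ functions $\rho_a-\rho_K$, for $a=0,\dots,K-1$, are linearly independent on these $K+1$ posteriors. To see this, evaluate a vanishing combination at the uniform posterior. Only $\rho_0-\rho_K=-c$ is nonzero there, so its coefficient vanishes. Evaluating at $p_1,\dots,p_{K-1}$ shows that the other coefficients vanish too.

Suppose that $D_1<K$. The subspace $H$ of Lemma E.1 then has dimension at least two, whereas the common kernel of these $K$ functionals has dimension one. Hence some $h\in H$ makes the vector

$$\Big(\sum_ih_i\rho_a(p_i)\Big)_{a=0}^K$$

nonconstant. For small $\lambda>0$, the optimal first actions under $\mu+\lambda h$ are its maximizers, and those under $\mu-\lambda h$ are its minimizers. These sets are disjoint. Lemma E.1 and the observation in D.1 show that the loss is inconsistent. $\blacksquare$

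### E.2 Proof of Theorem 4.3

Let $\theta$ denote the posterior probability of class 2. Choose $\gamma_1>\dots>\gamma_{D_1+1}$ in $[1,2]$, and put $\theta_j=1/(1+\gamma_j)$. Take a probability vector $\mu$ with positive weights on

$$\{1/10,\ \theta_1,\ \dots,\ \theta_{D_1+1},\ 9/10\}$$

and mean below $1/4$. For every $\gamma_j$, label 1 is then strictly better than label 2 as an immediate prediction.

At cost ratio $\gamma_j$, the gain from observing $\theta$ is

$$\kappa_j(\theta)=\gamma_j\theta-\min(\gamma_j\theta,1-\theta)=(1+\gamma_j)(\theta-\theta_j)^+.$$

Set $c_j=\int\kappa_j\,d\mu$. This number lies in $(0,1/2)$, because $\kappa_j(9/10)>0$ and $\kappa_j(\theta)\le2\theta$. At the costs $(\gamma_j,c_j)$, waiting ties with predicting label 1.

The $D_1+1$ functions $\kappa_j-c_j$ are linearly independent on the support of $\mu$. Evaluating a vanishing combination at $1/10$ shows that its constant part is zero. Evaluating successively at $\theta_2,\dots,\theta_{D_1+1},9/10$ shows that every coefficient is zero.

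Their common kernel therefore has dimension two, whereas the subspace $H$ of Lemma E.1 has dimension three. Some $h\in H$ has a nonzero inner product with some $\kappa_j-c_j$. At the costs $(\gamma_j,c_j)$ and for small $\lambda>0$, one of the weight vectors $\mu\pm\lambda h$ requires waiting and the other requires stopping. The observation in D.1 applies unchanged to these costs and completes the proof. $\blacksquare$
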